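\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\zh}{\hat\zeta}

\title{Pure Quantum Interior Point Methods for Linear Optimization\\ Cannot Avoid the Cost of Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

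\begin{document}
\maketitle

\begin{abstract}
Quantum Interior Point Methods (QIPMs) solve Newton systems with a Quantum Linear System Algorithm (QLSA), whose cost is polylogarithmic in the dimension $n$. They then run the QLSA about $n$ times to read out each solution. It has been proposed to remove this cost by a pure QIPM, which keeps its iterates as quantum states. We prove that the cost cannot be removed. For every $\delta>0$, we construct linear optimization problems in which the sparsity, the data, the iterates, and the condition numbers of all Newton systems along the central path are bounded by a constant. Every quantum algorithm needs $n^{1-\delta}$ queries on these problems, even to prepare a solution state or to estimate the optimal value with precision $n^{-\delta}$. We also give a hybrid method that reduces the duality gap by any fixed factor with $\Ot(n^{4/3})$ QLSA calls, where the published methods use $\Ot(n^{3/2})$. All of its calls use the matrix at the starting point, so no later condition number enters the cost of this reduction.
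\end{abstract}

\section{Introduction}

Interior Point Methods (IPMs) solve a Linear Optimization (LO) problem with $n$ variables by following its central path. The standard short-step methods halve the duality gap with $\Ocal(\sqrt n)$ Newton steps, and most of their work goes into the linear systems that define these steps \cite{RTV,Wright}.

Given a sparse, well-conditioned linear system, a Quantum Linear System Algorithm (QLSA) prepares a quantum state proportional to the solution in time polylogarithmic in $n$ \cite{HHL,CGJ}. Kerenidis and Prakash \cite{KP} used such a solver to build the first Quantum IPM (QIPM). Their method recovers each Newton step by tomography, which takes about $n$ calls to the QLSA. Mohammadisiahroudi, Fakhimi, and Terlaky \cite{MFT} accounted for the inexactness of the recovered steps, and used Iterative Refinement (IR) so that the QIPM runs only at a fixed precision. For problems with $\Theta(n)$ constraints, the later methods of \cite{Wu,AE} need $\Ot(n^{3/2})$ calls per bit of precision, that is, one tomography for each of $\sqrt n$ steps. Different techniques apply when the constraint matrix is very far from square \cite{AG}.

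Tomography is where the exponential advantage of the QLSA is lost. For this reason, \cite{MFT} closes by proposing \emph{pure} QIPMs, which would work on quantum states throughout. One would hope for a method that prepares the solution state in time $\mathrm{polylog}(n)\,\mathrm{poly}(\kappa,1/\zeta)$, where $\kappa$ bounds the condition numbers of the Newton systems and $\zeta$ is the precision. Existing tomography-free approaches do not achieve this. The quantum Newton method of \cite{Reb} has a cost exponential in the number of steps, and the quantum central path method of \cite{QCP} has a cost polynomial in $n$. The known lower bounds for LO \cite{BS,AGGW,AG} do not exclude it either. They ask for the optimal value with an error comparable to the contribution of one variable. This corresponds to $\zeta\approx1/n$, so a factor $\mathrm{poly}(1/\zeta)$ absorbs these bounds.

Our main result, Theorem~\ref{thm:lower}, answers the question in the negative. For no constants $\epsilon,a>0$ and no function $F$ can a quantum algorithm prepare the solution state of an LO problem with
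\[
n^{1-\epsilon}\,F(K)\,\zeta^{-a}
\]
queries. Here $K$ bounds the sparsity, the data, the iterates, and all condition numbers along the central path. Since $\Ocal(Kn)$ queries read the whole problem, the exponent of $n$ is optimal. The proof embeds recursive secret sharing in an LO problem whose feasible solutions are all evenly spread. The spreading keeps the Newton systems well conditioned, and the secrecy hides the optimal solution.

Our second result concerns hybrid methods. The purpose of IR in \cite{MFT,Wu,AE} is to make the cost of a fixed-precision solve depend only on its initial condition number. Stopping early does not by itself ensure this: one halving of the gap can multiply the condition number of the normal equations by $\Omega(n)$ (Remark~\ref{rem:growth}). A related obstacle is studied in \cite{GN}. Theorem~\ref{thm:upper} reduces the gap by any fixed factor with $\Ot(n^{4/3})$ calls, all on the initial matrix. Only $\Ot(n^{1/3})$ linear systems are read out in full, and each of the others is measured once. The closest earlier work is the classical algorithm of Jiang, Kyng, and Z\"ocklein \cite{JKZ}. It also uses one matrix per long step, but inverts it explicitly.

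The rest of the paper is organized as follows. Section~\ref{sec:qla} presents the quantum linear algebra that we use. Section~\ref{sec:lo} defines the LO problem and its quantum version. Section~\ref{sec:lower} proves the lower bound and can be read without Section~\ref{sec:qla}. Section~\ref{sec:ir} develops the refinement method, and Section~\ref{sec:con} concludes.

\section{Quantum Linear Algebra}\label{sec:qla}

We write $\|\cdot\|$ for the 2-norm, $e$ for the all-one vector, and $e_i$ for the $i$th unit vector. For a matrix $E$ of full row rank, $E^+$ is its pseudoinverse and $\kappa(E)=\|E\|/\sigma_{\min}(E)$. The number of nonzeros plus the number of columns of $E$ is $\nnz(E)$. For $x\ne0$, we put $\ket x=\sum_ix_i\ket i/\|x\|$. The notation $\Ot$ hides factors polylogarithmic in the dimension, the condition number, and the inverse failure probability.

Our algorithm uses the following standard model.
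\begin{enumerate}
\item[(i)] \emph{Memory.} Classical work is counted in real arithmetic operations, including square roots, exponentials, and logarithms. Data are stored in Quantum Random Access Memory (QRAM). Given a binary tree of the partial sums of the $x_i^2$, one can prepare $\ket x$ or update an entry in polylogarithmic time \cite{KPrec}.
\item[(ii)] \emph{Matrix access.} A matrix $E\in\R^{m\times n}$ of full row rank is available classically and as a block-encoding, that is, a unitary with $E/\alpha$ as its top-left block. A bound $\kappa\ge\alpha/\sigma_{\min}(E)$ is known. If $E$ has at most $d$ nonzeros per row and column, one can take $\alpha\le d\|E\|$. Sums and block matrices of block-encoded matrices can be block-encoded, and their normalizations add \cite{GSLW}.
\item[(iii)] \emph{Kernel projection.} Suppose that $Z/\alpha$ is block-encoded and that all nonzero singular values of $Z$ are at least $\alpha/\kappa$. Then the orthogonal projector onto $\ker Z$ can be block-encoded, with normalization $1$ and error $\epsilon$, by $\Ocal(\kappa\log(1/\epsilon))$ uses of the encoding of $Z$ \cite{GSLW}.
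\end{enumerate}

\begin{definition}[QLSA call]
A \emph{call on $E$} is a quantum circuit with $\Ot(\kappa)$ uses of the block-encoding of $E$, and $\Ot(\kappa)$ other gates and QRAM accesses.
\end{definition}

At polylogarithmic cost, every circuit can be made so accurate that the joint law of all measurements is close to the ideal one in total variation. We therefore treat the circuits as exact. A circuit \emph{prepares} $\varphi\in\R^N$, where $\|\varphi\|\le1$, if the part of its output in which all flag qubits are zero is $\sum_i\varphi_i\ket i$. The next lemma is a weighted form of the interference measurement in \cite{KP}.

\begin{lemma}\label{lem:shot}
Let a circuit prepare $\varphi\in\R^N$, and let $\pi>0$ be a probability vector stored in QRAM. One controlled run of the circuit yields a random vector $\xi$ with at most one nonzero entry such that
\[
\Ex\xi=\varphi,\qquad \sum_i\pi_i\,\Ex\xi_i^2\le1,\qquad |\xi_i|\le\pi_i^{-1/2}.
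\]
\end{lemma}

\begin{proof}
Put a control qubit in the state $\ket+$. Depending on its value, prepare $\sum_i\sqrt{\pi_i}\ket i$ or run the circuit. Measure the control in the basis $\ket\pm$, and measure the other registers. The outcome with sign $\pm$, zero flags, and index $i$ has probability $(\sqrt{\pi_i}\pm\varphi_i)^2/4$. On this outcome return $\pm e_i/\sqrt{\pi_i}$, and on a nonzero flag return $0$. Then $\Ex\xi_i=\varphi_i$ and $\pi_i\Ex\xi_i^2=(\pi_i+\varphi_i^2)/2$.
\end{proof}

For uniform $\pi$ we get $\Ex\|\xi\|^2\le N$. Hence $\Ot(N)$ runs estimate $\varphi$ within $0.01$ with high probability, by a median of means. Iterative refinement turns such estimates into accurate solutions \cite{AE,Hark}. We prove the version that we need, using the augmented matrix of Dalzell \cite{Dal}.

\begin{lemma}\label{lem:solve}
Let $(p,y)$ solve $p+E^Ty=u$, $Ep=r$, and let $0<\epsilon\le1/2$. With $\Ot(n\log(1/\epsilon))$ calls on $E$ and $\Ot(\nnz(E)\log(1/\epsilon))$ operations, one can compute $(\tilde p,\tilde y)$ such that, with high probability,
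\[
\|\tilde p-p\|,\ \|E^T(\tilde y-y)\|\le\epsilon\,(\|u\|+\|E^+r\|).
\]
\end{lemma}

\begin{proof}
Scale $E$ and $r$ by $\kappa/\alpha$, so that the singular values of $E$ lie in $[1,\kappa]$ and $\|r\|\le\kappa\|E^+r\|$. The system matrix $B=\left(\begin{smallmatrix}I&E^T\\E&0\end{smallmatrix}\right)$ has eigenvalues $1$ and $(1\pm\sqrt{1+4\sigma^2})/2$, where $\sigma$ runs over the singular values of $E$. So its singular values lie in $[1/2,2\kappa]$. It suffices to compute $B^{-1}f$ with relative error $1/2$ for a given $f\neq0$. Applying this to the residual $\Ocal(\log(\kappa/\epsilon))$ times gives the claim.

For $\lambda=2^\ell\|f\|/(2\kappa)$ with $\ell=0,\dots,\lceil\log_28\kappa\rceil$, put $w_\lambda=B^{-1}f/\lambda$. The matrix $(B,\,-f/\lambda)$ has normalization $\Ocal(\kappa)$, its nonzero singular values are at least $1/2$, and its kernel is spanned by $(w_\lambda,1)$. Projecting the last unit vector onto this kernel takes one call and prepares $(w_\lambda,1)/(1+\|w_\lambda\|^2)$. Estimate each of these vectors within $0.01$.

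The norm $\|w_\lambda\|$ starts at $1$ or more, halves at each step, and ends at $1/2$ or less. Take the first $\lambda$ whose estimated last entry is at least $1/2$. Then $0.49\le\|w_\lambda\|\le1.03$. Dividing the estimate by its last entry gives $w_\lambda$ within $0.03\le\|w_\lambda\|/2$.
\end{proof}

\section{The Linear Optimization Problem}\label{sec:lo}

For $A\in\R^{m\times n}$ of full row rank, consider the primal and dual problems
\[
\text{(P)}\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad
\text{(D)}\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},
\]
with common optimal value $\OPT$. For $x,s>0$, let $\mu=x^Ts/n$, $X=\mathrm{diag}(x)$, $S=\mathrm{diag}(s)$, and $D=X^{1/2}S^{-1/2}$. The normal equations of the Newton system have the matrix $AD^2A^T$, whose condition number is $\kappa(AD)^2$.

If a strictly feasible solution exists, then for each $\mu>0$ there is a unique feasible solution with $x_is_i=\mu$ for all $i$. These solutions form the central path \cite{RTV}. The path lies in the neighborhood
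\[
\Ncal_\infty=\{(x,y,s)\text{ strictly feasible}:\ \mu/2\le x_is_i\le2\mu\text{ for all }i\}.
\]
The next definition describes problems that are as favorable as possible for a QIPM.

\begin{definition}[Regular problem]
An LO problem with a starting point $(x^0,y^0,s^0)\in\Ncal_\infty$ is \emph{$K$-regular} if:
\begin{enumerate}
\item[(i)] every row and column of $A$ has at most $K$ nonzeros;
\item[(ii)] $\|A\|$, $\kappa(A)$, $\|b\|_\infty$, $\|c\|_\infty$, and $\mu^0$ are at most $K$;
\item[(iii)] every $(x,y,s)\in\Ncal_\infty$ with $0<\mu\le\mu^0$ satisfies $\|(x,y,s)\|_\infty\le K$ and $\kappa(AD)\le K$.
\end{enumerate}
\end{definition}

We call $x\ge0$ \emph{$\zeta$-optimal} if $\|Ax-b\|\le\zeta\sqrt n$ and $c^Tx\le\OPT+\zeta n$. In particular, the primal part of any feasible $(x,y,s)$ with $\mu\le\zeta$ is $\zeta$-optimal. A pure QIPM would solve the following analogue of the quantum linear system problem.

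\begin{definition}[QLOP]
The \emph{state version} of the Quantum Linear Optimization Problem with precision $\zeta$ asks for a quantum state within trace distance $\zeta$ of $\ket x$ for some $\zeta$-optimal $x$, or of a mixture of such states. The \emph{value version} asks for a number that lies within $\zeta n$ of $\OPT$ with probability at least $2/3$.
\end{definition}

Dividing $b$ and $c$ by $\sqrt n$ gives an equivalent Euclidean normalization. In it, all data and iterates of a $K$-regular problem have 2-norm at most $K$, and $\zeta$ is the absolute error in the residual and in the objective.

\section{A Lower Bound for Pure Quantum IPMs}\label{sec:lower}

In our hard problems, $A$ and $b$ are known to the algorithm for free, and only $c\in\{0,1\}^n$ is hidden. A query, which may be made in superposition, returns $\sum_{i\in I}c_i^2$ for an interval $I$ of indices. This covers both access to single entries and the QRAM tree of $c$.

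Fix an odd prime $q$, integers $1\le t\le q-2$ and $h\ge1$, and a number $\theta\in(0,1]$. Let $J=\F_q\setminus\{0\}$, and let $\mathcal F$ be the set of polynomials over $\F_q$ of degree at most $t$. Define
\begin{equation}\label{eq:par}
N=(q-1)^h,\quad H=\sum_{j=0}^{h+1}\theta^j,\quad \omega=2qH,\quad K=4q^t\omega^2,\quad
g_\ell=\Big(\theta\big(1-\tfrac t{q-1}\big)\Big)^{h-\ell}.
\end{equation}

The hidden data come from applying Shamir's secret sharing scheme \cite{Shamir} recursively. Start from a secret $\sigma_\emptyset=\sigma\in\F_q$. For each word $w\in J^\ell$ with $\ell<h$, choose $f_w\in\mathcal F$ uniformly subject to $f_w(0)=\sigma_w$, and set $\sigma_{wj}=f_w(j)$ for $j\in J$. We call the values $\sigma_p$ with $p\in J^h$ the \emph{leaves}.

\begin{lemma}\label{lem:secret}
The joint law of any set of fewer than $(t+1)^h$ leaves does not depend on $\sigma$.
\end{lemma}

\begin{proof}
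We use induction on $h$. For $h=0$ the set is empty. For $h\ge1$, the subtrees of the root are independent given the shares $\sigma_j$. At most $t$ subtrees contain $(t+1)^{h-1}$ or more of the chosen leaves. The shares of these subtrees are independent and uniform for every $\sigma$, by interpolation. In each other subtree, the law of the chosen leaves does not depend on the share, by induction.
\end{proof}

From now on $\sigma\in\{0,1\}$. The LO problem has an \emph{output row} $[p]$ for each $p\in J^h$, and a row $(\ell,p,a)$ for each $0\le\ell\le h$, $p\in J^h$, and $a\in\F_q$. Each column \emph{belongs} to one row. Let $p^{\ell\to j}$ denote $p$ with its $\ell$th letter replaced by $j$. The columns and their costs are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}\hline
Row $v$ & One column for each & Column of $A$ & Cost\\\hline
$[p]$ & label $a\in\{0,1\}$ & $e_v-\theta e_{(0,p,a)}$ & $0$\\
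$(\ell,p,a)$, $\ell<h$ & $f\in\mathcal F$ with $f(0)=a$ & $e_v-\frac\theta{q-1}\sum_{j\in J}e_{(\ell+1,\,p^{\ell+1\to j},\,f(j))}$ & $0$\\
$(h,p,a)$ & (a single column) & $e_v$ & $\mathbf 1[a\ne\sigma_p]$\\\hline
\end{tabular}
\end{center}
We set $b_v=2$ for the rows $v=(0,p,0)$, and $b_v=1$ for all other rows. Columns of the last kind that have the same $p$ are numbered consecutively. At most $q^t$ columns belong to any row, and
\begin{equation}\label{eq:n}
n=N(2+hq^{t+1}+q).
\end{equation}

This is the LO formulation of a Markov decision process with discount factor $\theta$. Row $(\ell,p,a)$ stands for the claim $\sigma_{p_1\dots p_\ell}=a$. As in the sum-check protocol \cite{LFKN}, a claim is defended by a polynomial, which is then tested at a random point. The letters $p_{\ell+1},\dots,p_h$ play no part in the claim. They give every level the same width, so that no feasible solution can concentrate on a few columns.

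\subsection{Conditioning of the Newton Systems}

A \emph{policy} is a matrix $\Pi\in\R^{n\times m}$ whose column $v$ is a probability vector on the columns of $A$ that belong to row $v$. These supports are disjoint, so $\|\Pi\|\le1$. Every $x\ge0$ can be written as $x=\Pi z$, where $z_v$ is the sum of the $x_i$ that belong to $v$. Moreover, $A\Pi=I-\theta Q$, where $Q\ge0$ has column sums at most $1$ and $Q^{h+2}=0$.

\begin{lemma}\label{lem:policy}
Every policy satisfies $\|(A\Pi)^{-1}\|\le\omega$ and $e\le(A\Pi)^{-1}b\le\omega e$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the linear map that sums the entries $(\ell,p,a)$ over $a$ and keeps the output entries. The way in which a column changes $p$ does not depend on $a$ or $f$. Hence $\Sigma Q=W\Sigma$ for a matrix $W$ that does not depend on $\Pi$. It moves the output level to level $0$, and it moves level $\ell$ to level $\ell+1$ while averaging over the letter $p_{\ell+1}$. The matrix $W$ is nonnegative with row and column sums at most $1$, so $\|W\|\le1$ and $\|W\|_\infty\le1$.

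Let $z=(A\Pi)^{-1}\beta=\sum_{j=0}^{h+1}\theta^jQ^j\beta$. Entrywise, $\Sigma|z|\le\sum_{j=0}^{h+1}\theta^jW^j\Sigma|\beta|$. Therefore
\[
\|z\|\le\big\|\Sigma|z|\big\|\le H\sqrt q\,\|\beta\|\le\omega\|\beta\|.
\]
For $\beta=b$ we have $z\ge b\ge e$ and $\|z\|_\infty\le H\|\Sigma b\|_\infty=H(q+1)\le\omega$.
\end{proof}

Thus $A$ has full row rank, and every feasible $x$ satisfies $x\le\omega e$. A policy with full support gives a positive feasible solution. Hence the feasible region has an analytic center $x^0$, which satisfies $(X^0)^{-1}e=A^T\lambda$ for some $\lambda$. Put
\[
y^0=-\omega\lambda,\qquad s^0=c+\omega(X^0)^{-1}e.
\]
Then $\omega\le x_i^0s_i^0\le2\omega$, so $(x^0,y^0,s^0)\in\Ncal_\infty$ and $\mu^0\le2\omega$. The vectors $x^0$ and $y^0$ do not depend on the hidden data, and each entry of $s^0$ costs one query.

\begin{lemma}\label{lem:regular}
With this starting point, the problem is $K$-regular.
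\end{lemma}

\begin{proof}
A column of $A$ has at most $q$ nonzeros, and its absolute sum is at most $2$. A row has at most $q^t$ entries equal to $1$. In addition it has either at most one entry $-\theta$, or $(q-1)q^t$ entries $-\theta/(q-1)$. So a row has at most $q^{t+1}$ nonzeros, and its absolute sum is at most $2q^t$. It follows that $\|A\|\le2q^{t/2}$. By Lemma~\ref{lem:policy}, $\sigma_{\min}(A)\ge\sigma_{\min}(A\Pi)\ge1/\omega$. This proves (i) and (ii).

Let $(x,y,s)\in\Ncal_\infty$ with $\mu\le2\omega$, and write $x=\Pi z$, so that $z\ge e$. The columns of $X^{-1}\Pi$ have disjoint supports of size at most $q^t$, and their nonzero entries are $1/z_v\le1$. Thus $\|X^{-1}\Pi\|\le q^{t/2}$. From $A\Pi=(AX)(X^{-1}\Pi)$ and $x\le\omega e$ we get
\[
\sigma_{\min}(AX)\ge\frac1{q^{t/2}\omega},\qquad \|AX\|\le2q^{t/2}\omega.
\]
Since $D=X(XS)^{-1/2}$ and the products $x_is_i$ differ by a factor of at most $4$, we obtain $\kappa(AD)\le2\kappa(AX)\le K$.

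Finally, $(I-\theta Q^T)y=\Pi^Tc-\Pi^Ts$. The entries of $\Pi^Tc$ lie in $[0,1]$, and those of $\Pi^Ts$ lie in $[0,2\mu q^t]$. Hence $\|y\|_\infty\le4\omega q^tH$ and $\|s\|_\infty\le1+2\|y\|_\infty\le K$.
\end{proof}

\subsection{Approximate Solutions Reveal the Secret}

\begin{lemma}\label{lem:dual}
An optimal dual solution is given by $y^*_{[p]}=0$ and $y^*_{(\ell,p,a)}=g_\ell\,\mathbf 1[a\ne\sigma_{p_1\dots p_\ell}]$. An output column with label $1-\sigma$ has dual slack $\theta g_0$, and
\[
\OPT=N(q-1)\sum_{\ell=0}^hg_\ell+Ng_0\,\sigma .
\]
\end{lemma}

\begin{proof}
Let $\ell<h$ and $w=p_1\dots p_\ell$. At $y^*$, the dual constraint of column $f$ of row $(\ell,p,a)$ reads
\[
y^*_{(\ell,p,a)}\le\theta g_{\ell+1}\,\frac{|\{j\in J:f(j)\ne f_w(j)\}|}{q-1}.
\]
If $a=\sigma_w$, the left side is $0$, and equality holds for $f=f_w$. If $a\ne\sigma_w$, then $f-f_w$ is nonzero and has at most $t$ roots, so the right side is at least $g_\ell$. Equality holds when $f-f_w$ is a product of $t$ linear factors with distinct roots in $J$, scaled to take the value $a-\sigma_w$ at $0$.

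The constraints at level $h$ are tight. The output column with label $a$ has slack $\theta g_0\mathbf 1[a\ne\sigma]$. So $y^*$ is feasible, and every row has a tight column. A policy $\Pi$ that uses only tight columns gives the feasible solution $\Pi(A\Pi)^{-1}b$, which is complementary to $y^*$. Hence $y^*$ is optimal, and $\OPT=b^Ty^*$.
\end{proof}

We now fix the precision
\begin{equation}\label{eq:zeta}
\zeta_0=\frac{\theta g_0N}{100\,\omega^2n}.
\end{equation}

\begin{lemma}\label{lem:reveal}
From a solution of either version of the QLOP with precision $\zeta_0$, one can guess $\sigma$ with probability greater than $1/2$, without further queries.
\end{lemma}

\begin{proof}
The two possible values of $\OPT$ differ by $Ng_0>2\zeta_0n$. This settles the value version.

For the state version, let $x=\Pi z$ be $\zeta_0$-optimal. Let $\bar x=\Pi(A\Pi)^{-1}b$ be the feasible solution with the same policy. Then $x-\bar x=\Pi(A\Pi)^{-1}(Ax-b)$, and Lemma~\ref{lem:policy} gives
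\[
\|x-\bar x\|\le\omega\zeta_0\sqrt n,\qquad\|\bar x\|\le\omega\sqrt n,\qquad\|x\|\le2\omega\sqrt n.
\]
Since $\|c\|\le\sqrt n$, we have $(s^*)^T\bar x=c^T\bar x-\OPT\le2\omega\zeta_0n$. Let $\Gamma$ be the sum of $\bar x$ over the output columns with label $1-\sigma$. By Lemma~\ref{lem:dual},
\[
\Gamma\le\frac{2\omega\zeta_0n}{\theta g_0}\le\frac N{50}.
\]

Let $O$ be the diagonal matrix with $+1$ on the output columns with label $\sigma$, with $-1$ on the other output columns, and with $0$ elsewhere. The two entries of $\bar x$ at each output row sum to $1$, so $\bar x^TO\bar x=N-2\Gamma$. Therefore
\[
x^TOx\ge N-2\Gamma-\|x-\bar x\|(\|x\|+\|\bar x\|)\ge N-2\Gamma-3\omega^2\zeta_0n\ge0.9N,
\]
and $\langle x|O\ket x\ge0.9N/(4\omega^2n)>20\zeta_0$. A state $\rho$ within trace distance $\zeta_0$ of a mixture of such states thus has $\mathrm{tr}(O\rho)>18\zeta_0$.

Measure $\rho$. If the outcome is an output column, guess its label. Otherwise toss a coin. The guess is correct with probability $(1+\mathrm{tr}(O\rho))/2>1/2$.
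\end{proof}

\subsection{Query Complexity}

\begin{theorem}\label{thm:lower}
The following statements hold for both versions of the QLOP.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$ there is a constant $K$ such that, for infinitely many $n$, every quantum algorithm for $K$-regular problems with $n$ variables and precision $\zeta=n^{-\delta}$ makes at least $n^{1-\delta}$ queries.
\item[(b)] For infinitely many $n$, there are $K$ and $1/\zeta$ polylogarithmic in $n$ such that every quantum algorithm for $K$-regular problems with $n$ variables and precision $\zeta$ makes $n^{\Omega(1/\log\log n)}$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the polynomial method \cite{BBCMW}, in the way it is combined with bounded independence in \cite{BFNR}. For each $p$, the costs of the $q$ columns $(h,p,a)$ sum to $q-1$. An interval cuts at most two such blocks, so the answer to a query depends on at most two leaves.

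By induction on the number $T$ of queries, every amplitude of the algorithm is a sum of functions of at most $2T$ leaves each. Thus the probability that the procedure of Lemma~\ref{lem:reveal} guesses $1$ is a sum of functions of at most $4T$ leaves each. If $4T<(t+1)^h$, Lemma~\ref{lem:secret} shows that its expectation over the sharing is the same for $\sigma=0$ and $\sigma=1$. By Lemma~\ref{lem:reveal}, it is below $1/2$ in the first case and above $1/2$ in the second. So precision $\zeta_0$, or any finer precision, requires
\begin{equation}\label{eq:T}
T\ge(t+1)^h/4 .
\end{equation}
The problems are $K$-regular by Lemma~\ref{lem:regular}. It remains to choose the parameters.

(a) Fix a prime $q$ with $(q-1)^{\delta/2}\ge4$. Take $t=(q-1)/2$ and $\theta=1/2$, and let $h\to\infty$. Then $H\le2$, so $\omega$ and $K$ are bounded by constants. Also $g_0=4^{-h}\ge N^{-\delta/2}$, and $n=\Ocal(N\log N)$ by \eqref{eq:n}. For large $h$, \eqref{eq:zeta} gives $\zeta_0\ge n^{-\delta}$, and \eqref{eq:T} gives $T\ge2^{-h}N/4\ge N^{1-\delta/4}/4\ge n^{1-\delta}$.

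(b) For $h\ge2$, take $t=1$, $\theta=1$, and a prime $q$ with $h<q\le2h$. Then $g_0\ge(1-1/h)^h\ge1/4$, so $K$ and $1/\zeta_0$ are polynomial in $h$. We have $T\ge2^{h-2}$ and $\log n=\Theta(h\log h)$.
\end{proof}

\begin{corollary}\label{cor:nopure}
For no constants $\epsilon,a>0$ and no function $F$ is there a quantum algorithm that solves either version of the QLOP on all $K$-regular problems with $n^{1-\epsilon}F(K)\,\zeta^{-a}$ queries.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower}(a) with $(a+1)\delta<\epsilon$.
\end{proof}

\begin{remark}
In part (a), let $\Pi$ be a policy that picks one tight column in each row. Then $A\Pi$ is an optimal basis matrix with constant sparsity and constant condition number. Given sparse access to this basis, a QLSA prepares an optimal solution state in time $\mathrm{polylog}(n/\zeta)$. So the whole cost in Theorem~\ref{thm:lower} comes from deciding which inequalities are active.
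\end{remark}

\section{Iterative Refinement with One Matrix per Round}\label{sec:ir}

We now turn to hybrid methods. The local notation of Section~\ref{sec:lower} is no longer in use. We first explain why a refinement round should keep its matrix fixed.

\begin{remark}\label{rem:growth}
Let $n=2k$. Let $A$ have two rows with disjoint supports of size $k$, with entries $(4,1,\dots,1)$ and $(1,\dots,1)$. Take $b=Ae$ and $c=e$. The central point for $\mu=1$ is $x=s=e$, where $\kappa(AD)=1+o(1)$. At $\mu=1/2$ the second block of $x$ is still $e$, by symmetry. In the first block, $s_1=1-4y_1>0$ forces $s_i>3/4$ and $x_i<2/3$ for $2\le i\le k$. Hence $4x_1>k/3$ and $\kappa(AD)^2>k/9$.
\end{remark}

\subsection{The Refining Problem}

Fix the precision $\zh\in(0,1/2]$ of a round. In this section, hidden constants may depend polynomially on $1/\zh$. Put $\gamma=\zh/1024$ and $\eta=\zh\sqrt\gamma/16$. We measure primal infeasibility by $\iota(x)=\min\{\|w\|:A(x+Xw)=b\}$, and use the wide neighborhood
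\[
\Ncal=\Big\{(x,y,s):\ x,s>0,\ A^Ty+s=c,\ x_is_i\ge\gamma\mu\text{ for all }i,\ \iota(x)\le\tfrac\eta{2\sqrt n}\Big\}.
\]

For $(x,y,s)\in\Ncal$, let $E=AD$ and $v_i=\sqrt{x_is_i/\mu}$. Then $\|v\|^2=n$ and $v\ge\sqrt\gamma\,e$. Let $P$ be the orthogonal projector onto $\ker E$. For $u\in\R^n$ define
\[
p(u)=v+P(u-2v),\qquad p'(u)=v+(I-P)(u-2v).
\]
Then $p(u)+p'(u)=u$ and $p(u)^Tp'(u)=v^Tu-n$. The refining problem is the linear system of inequalities
\begin{equation}\tag{RP}\label{RP}
u\ge\sqrt{\zh}\,e,\qquad p(u)\ge0,\qquad p'(u)\ge0,\qquad \frac{(1+\zh/4)n-v^Tu}{\sqrt n}\ge0 .
\end{equation}
An \emph{$\eta$-solution} satisfies the first inequality exactly, and each of the others with an error of at most $\eta$ in every entry. Note that $\eta$ does not depend on $n$. Part (i) of the next lemma is the well-known $\ell_1$ stability of the central path, which also underlies \cite{JKZ}.

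\begin{lemma}\label{lem:RP}
(i) Problem \eqref{RP} has a solution with $\|u\|_1\le2n/\sqrt\gamma$.

(ii) From an $\eta$-solution, one application of Lemma~\ref{lem:solve} gives $(x^+,y^+,s^+)\in\Ncal$ with $\mu^+\le\zh\mu$.
\end{lemma}

\begin{proof}
(i) Let $(\hat x,\hat y,\hat s)$ be the central point with parameter $\zh\mu/4$ of the problem with right-hand side $Ax$. Put $\hat p=D^{-1}\hat x/\sqrt\mu$, $\hat p'=D\hat s/\sqrt\mu$, and $u=\hat p+\hat p'$. Since $\hat p-v\in\ker E$ and $\hat p'-v\in\mathrm{range}(E^T)$, we have $p(u)=\hat p$ and $p'(u)=\hat p'$. From $\hat p_i\hat p'_i=\zh/4$ we get $u_i\ge\sqrt{\zh}$ and $v^Tu=(1+\zh/4)n$. Finally, $\|u\|_1\le v^Tu/\sqrt\gamma$.

(ii) Let $u$ be an $\eta$-solution, and put $\bar u=(\zh/2)v+(1-\zh/4)u$. Then
\[
p(\bar u)=(\zh/4)v+(1-\zh/4)p(u)\ge3\eta e,
\]
and likewise $p'(\bar u)\ge3\eta e$. Also $v^T\bar u-n\le\zh n/2+\eta\sqrt n$, which gives $\|\bar u\|_1\le2n/\sqrt\gamma$. Use Lemma~\ref{lem:solve} to solve the Newton system
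\[
\Delta p+E^T\Delta y=\bar u-2v,\qquad E\Delta p=(b-Ax)/\sqrt\mu,
\]
with absolute error at most $\epsilon=\eta^2/\sqrt n$ in $\Delta p$ and in $E^T\Delta y$. With the computed values, set
\[
x^+=x+\sqrt\mu\,D\Delta p,\qquad y^+=y-\sqrt\mu\,\Delta y,\qquad s^+=c-A^Ty^+.
\]

The vector $\rho=E^+(b-Ax)/\sqrt\mu$ satisfies $\|\rho\|\le\|v\|_\infty\,\iota(x)\le\eta/2$. The exact solution has $v+\Delta p=p(\bar u)+\rho$ and $v+E^T\Delta y=p'(\bar u)-\rho$. So the scaled vectors $D^{-1}x^+/\sqrt\mu$ and $Ds^+/\sqrt\mu$ are within distance $\eta$ of $p(\bar u)$ and $p'(\bar u)$.

Their $i$th entries are therefore both at least $2\eta$, and have sum at least $\bar u_i-2\eta\ge\sqrt{\zh}/2$. Consequently,
\[
\frac{x_i^+s_i^+}\mu\ge2\eta\cdot\frac{\sqrt{\zh}}4=\gamma\zh,\qquad
\frac{(x^+)^Ts^+}\mu\le\frac{\zh n}2+\eta\sqrt n+\eta\|\bar u\|_1+\eta^2\le\zh n .
\]
The exact step satisfies the equality constraints with right-hand side $b$. Hence $\iota(x^+)\le\epsilon/(2\eta)=\eta/(2\sqrt n)$.
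\end{proof}

We put \eqref{RP} in skew-symmetric form. In the variable $u'=\sqrt\gamma\,(u-\sqrt{\zh}\,e)$, it reads $u'\ge0$, $Gu'+f_0\ge0$. Here $G$ stacks $P$, $I-P$, and $-v^T/\sqrt n$, and $\|f_0\|\le6\sqrt{\gamma n}$. Let $N=3n+1$ and
\[
M=\frac1C\begin{pmatrix}0&-G^T\\G&0\end{pmatrix},\qquad F(z)=Mz+\frac1C\begin{pmatrix}0\\f_0\end{pmatrix}.
\]
The absolute constant $C\ge1$ is chosen so that one call on $E$ block-encodes $M$ with normalization $1$. In particular $\|M\|\le1$ and $\|F(0)\|\le N$. Lemma~\ref{lem:solve} evaluates $F(z)$ or $Mz$ to inverse-polynomial accuracy with $\Ot(n)$ calls. We refer to such an evaluation as a \emph{read-out}.

By Lemma~\ref{lem:RP}(i), there is $z^*=(u',0)\ge0$ with $\|z^*\|_1\le N$, $F(z^*)\ge0$, and $F(z^*)^Tz^*=0$. Since $M$ is skew-symmetric,
\begin{equation}\label{eq:mono}
F(z)^T(z-z^*)=F(z^*)^Tz\ge0\qquad\text{for all }z\ge0 .
\end{equation}
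Put $\varepsilon=\eta\sqrt\gamma/(2C)$. Any $z\ge0$ with $F(z)\ge-2\varepsilon e$ gives an $\eta$-solution of \eqref{RP}.

\subsection{Solving the Refining Problem by Single Measurements}

We use stochastic multiplicative weights \cite{GK}, with variance reduction around a reference point $r$ and sparse updates, as in \cite{CJST19,CJST20}. The gain over classical sampling of entries is that the variance in Lemma~\ref{lem:shot} is governed by the 2-norm of $z-r$ rather than its 1-norm. The 2-norm is much smaller on coordinates where $r$ is not large. We read out the columns of $M$ for the large coordinates, and a halving rule keeps their number small.

Choose $\Delta\in[N^{1/2},N^{2/3}]$. With a sufficiently small absolute constant $c_0>0$, put
\[
R=400N\ln N,\quad \Lambda=\frac{6\ln(2R)}\varepsilon,\quad \beta=\frac{c_0}\Lambda,\quad T=\Big\lceil\frac{\Lambda R\Delta}\beta\Big\rceil,\quad \tau=\frac\Lambda T\le\frac\beta{R\Delta}.
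\]
The algorithm keeps positive vectors $z,r,w\in\R^N$, a set $\Hcal$ of indices with complement $\Lcal$, a read-out $g$ of $F(r)$, and read-outs $\tilde M_j$ of the columns $Me_j$ for $j\in\Hcal$. Read-outs have error at most $\beta/(4R)$. They fail with negligible probability, and we assume that none fails.

Let $d_i$ be the least number of the form $2^\ell/\sqrt N$, $\ell=0,1,\dots$, that is at least $|\sqrt{z_i}-\sqrt{r_i}|$. Define
\[
\delta_i=d_i(2\sqrt{r_i}+d_i),\qquad a_i=(\sqrt{r_i}+d_i)^2+w_i .
\]
These quantities always refer to the current $z,r,w$. They satisfy
\begin{equation}\label{eq:round}
d_i^2\le4(\sqrt{z_i}-\sqrt{r_i})^2+1/N,\qquad |z_i-r_i|\le\delta_i,\qquad \max\{z_i,r_i\}+w_i\le a_i .
\end{equation}

We estimate $M(z-r)$ by $\xi=\xi^\Lcal+\xi^\Hcal$, where a part is zero if its index set is empty.
\begin{enumerate}
\item[(i)] \emph{Quantum part.} With probability $1-\Delta/R$, set $\xi^\Lcal=0$. Otherwise, apply Lemma~\ref{lem:shot} to $\varphi=M(z-r)_\Lcal/\|\delta_\Lcal\|$ and $\pi=a/\|a\|_1$, and multiply the result by $R\|\delta_\Lcal\|/\Delta$. To prepare $\varphi$, prepare $\ket{\delta_\Lcal}$, multiply amplitude $j$ by $(z_j-r_j)/\delta_j$ with a controlled rotation, and apply $M$.
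\item[(ii)] \emph{Classical part.} Draw $j\in\Hcal$ with probability $\delta_j/\|\delta_\Hcal\|_1$. Then draw $i$ with probability $\pi_{ij}$ proportional to $\tilde M_{ij}^2+1/N$. Set
\[
\xi^\Hcal=\|\delta_\Hcal\|_1\,\frac{z_j-r_j}{\delta_j}\,\frac{\tilde M_{ij}}{\pi_{ij}}\,e_i .
\]
\end{enumerate}

\begin{algorithm}\label{alg}
Set $z=r=w=e$ and $\Hcal=\emptyset$, and read out $g$. For $k=1,\dots,T$:
\begin{enumerate}
\item Set $z_i\gets z_i\exp(-\tau g_i)$ for all $i$. Call the result $z^k$.
\item Draw $\xi$. For all $i$, set $z_i\gets z_i\exp(-\tau\xi_i)$ and $w_i\gets w_i(1+\tau^2\xi_i^2)$.
\item If $\|d\|^2>\Delta$, \emph{synchronize}:
\begin{enumerate}
\item replace both $z_i$ and $r_i$ by $\sqrt{z_ir_i}$, for all $i$;
\item for each $j\in\Lcal$ with $r_j>\Delta$, move $j$ to $\Hcal$, read out $\tilde M_j$, and halve $z_j$ and $r_j$;
\item read out $g$ at the new $r$.
\end{enumerate}
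\item Abort if $\|a\|_1>R$.
\end{enumerate}
Return $\bar z=\frac1T\sum_kz^k$. The run also aborts if it requests more than $1+2R/\Delta$ read-outs.
\end{algorithm}

\begin{lemma}\label{lem:est}
In Step 2, conditionally on the past,
\[
\|g+\Ex\xi-F(z^k)\|_\infty\le\beta,\qquad \sum_ia_i\,\Ex\xi_i^2=\Ocal(R^2\Delta),\qquad \tau\|\xi\|_\infty\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
At the start of an iteration, $\|a\|_1\le R$, $\|d\|^2\le\Delta$, and $r_j\le\Delta$ for $j\in\Lcal$. Thus $\|g\|_\infty\le2R$ and $\tau|g_i|\le2\beta/\Delta$. So Step 1 moves the vector $\sqrt z$ by at most $2\beta\sqrt R/\Delta\le1$. By \eqref{eq:round}, after Step 1 we have $\|z\|_1\le2R$, $\|d\|^2\le17\Delta$, and $\|a\|_1\le4R$. Hence
\[
\|\delta\|_1\le\|d\|\,(2\sqrt R+\|d\|)=\Ocal(\sqrt{R\Delta}),\qquad
\|\delta_\Lcal\|\le\|d\|\,(2\sqrt\Delta+\|d\|)=\Ocal(\Delta).
\]
The only bias comes from the read-outs, and it is at most $(1+\|z-r\|_1)\beta/(4R)\le\beta$.

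For the quantum part, Lemma~\ref{lem:shot} and $a_i\ge1$ give
\[
\sum_ia_i\,\Ex(\xi_i^\Lcal)^2\le\frac R\Delta\|\delta_\Lcal\|^2\|a\|_1=\Ocal(R^2\Delta),\qquad \|\xi^\Lcal\|_\infty=\Ocal(R^{3/2}).
\]
For the classical part, $\pi_{ij}\ge(\tilde M_{ij}^2+1/N)/3$. Hence $\Ex(\xi_i^\Hcal)^2\le3\|\delta\|_1^2=\Ocal(R\Delta)$ for every $i$, and $\|\xi^\Hcal\|_\infty\le2\sqrt N\|\delta\|_1=\Ocal(R^{3/2})$. Finally, $\tau R^{3/2}\le\beta\sqrt R/\Delta=\Ocal(c_0)$, so the last claim holds for small $c_0$.
\end{proof}

\begin{lemma}\label{lem:conv}
With probability at least $0.8$, Algorithm~\ref{alg} does not abort and returns $\bar z\ge0$ with $F(\bar z)\ge-\varepsilon e$.
\end{lemma}

\begin{proof}
All processes below are stopped when the algorithm aborts. Let
\[
\Phi(z)=\sum_i\Big(z_i-z_i^*-z_i^*\ln\frac{z_i}{z_i^*}\Big),\qquad
\Psi=\Phi(z)+\Phi(r)+\|w\|_1+2\ln2\sum_{j\in\Lcal}z_j^*,
\]
where a logarithmic term is $0$ if $z_i^*=0$. We have $\Phi\ge0$. Applying this to $r/2$ gives $\|r\|_1\le2\Phi(r)+2N$. Initially $\Psi\le7N\ln N$.

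\textbf{Step 1. The updates raise $\Psi$ slowly.} The value of $z_i$ before the first update is $z_i^k\exp(\tau g_i)\ge z_i^k(1+\tau g_i)$. So the first update changes $\Psi$ by at most $-\tau g^T(z^k-z^*)$. Since $\exp(-Y)\le1-Y+Y^2$ for $|Y|\le1/2$, the second update changes $\Psi$ by at most
\[
-\tau\xi^T(z^k-z^*)+\tau^2\sum_ia_i\xi_i^2 .
\]
By \eqref{eq:mono} and Lemma~\ref{lem:est}, the expected total change is at most $3\tau\beta R+\Ocal(\tau^2R^2\Delta)=\Ocal(\tau\beta R)$. For small $c_0$, this is at most $N\ln N/T$.

\textbf{Step 2. Every read-out lowers $\Psi$.} Taking geometric means lowers $\Psi$ by exactly
\[
\sum_i(\sqrt{z_i}-\sqrt{r_i})^2\ge(\Delta-1)/4\ge\Delta/8 .
\]
Moving $j$ to $\Hcal$ and halving lowers $\Psi$ by exactly the old value $r_j>\Delta$. Let $\nu_k$ be the number of read-outs requested in iterations $1,\dots,k$. Then
\[
\Psi+\nu_k\Delta/8+(1-k/T)N\ln N
\]
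is a nonnegative supermartingale that starts below $8N\ln N$. By the maximal inequality, it stays below $80N\ln N$ with probability at least $0.9$. On this event $\nu_k\le2R/\Delta$, and at the end of each iteration
\[
\|a\|_1\le2\|r\|_1+2\Delta+\|w\|_1\le4\Psi+6N\le R.
\]
So the algorithm does not abort.

\textbf{Step 3. The average is nearly feasible.} Fix $i$, and write $g^k,\xi^k$ for the vectors used in iteration $k$. Taking geometric means preserves $z_ir_i$, and halving occurs at most once. Hence, in a run that does not abort, the final values satisfy
\[
-\tau\sum_k(g_i^k+\xi_i^k)\le\ln(4z_ir_i)\le2\ln(2R).
\]
Let $Y_k=\tau\xi_i^k$, and let $\Ex_k$ denote expectation given the past. The product $\prod_k(1+Y_k)\exp(-\Ex_kY_k)$ is a nonnegative supermartingale. So it ends below $10N$ with probability at least $1-1/(10N)$. For $|Y|\le1/2$ we have $\ln(1+Y)\ge Y-Y^2$ and $Y^2\le2\ln(1+Y^2)$. On this event, therefore,
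\[
\sum_k(Y_k-\Ex_kY_k)\le\ln(10N)+2\ln w_i\le3\ln(2R).
\]
Since $F$ is affine, these two inequalities and Lemma~\ref{lem:est} give
\[
\Lambda F_i(\bar z)=\tau\sum_kF_i(z^k)\ge-5\ln(2R)-\beta\Lambda\ge-\varepsilon\Lambda .
\]
A union bound over $i$ completes the proof.
\end{proof}

\subsection{Total Time Complexity}

\begin{theorem}\label{thm:upper}
Given $(x,y,s)\in\Ncal$ and $\Delta\in[N^{1/2},N^{2/3}]$, one can compute with high probability a point of $\Ncal$ with $\mu^+\le\zh\mu$, using
\[
\Ot(n^2/\Delta)\ \text{calls}\qquad\text{and}\qquad\Ot\big(n\Delta+n\,\nnz(A)/\Delta\big)\ \text{classical operations}.
\]
All calls are on the matrix $AD$ at the given point. For $\Delta=N^{2/3}$, the cost is $\Ot(n^{4/3})$ calls and $\Ot(n^{5/3}+n^{1/3}\nnz(A))$ operations.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg}, read out $F(\bar z)$ within $\varepsilon/2$, and accept if all computed entries are at least $-3\varepsilon/2$. An accepted vector gives an $\eta$-solution. By Lemma~\ref{lem:conv}, logarithmically many runs suffice. Then apply Lemma~\ref{lem:RP}(ii).

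A run makes $\Ot(n/\Delta)$ read-outs. Each costs $\Ot(n)$ calls and $\Ot(\nnz(A))$ operations. The number of single measurements is at most a binomial variable with mean $T\Delta/R=\Ot(\Delta^2)$, and $\Delta^2\le N^2/\Delta$. This gives the bound on calls.

For the remaining classical work, we perform Step 1 lazily. Say that coordinate $i$ is \emph{touched} when $\xi_i\ne0$ or a synchronization occurs. There are at most $2T+\Ot(n^2/\Delta)=\Ot(n\Delta)$ touches. Between two touches, $z_i^k$ is a geometric sequence in $k$. Its current value and its contribution to $\bar z$ can thus be computed from a record of constant size. The controlled rotation in the quantum part reads the same record.

Between two touches, $\sqrt{z_i}-\sqrt{r_i}$ is monotone and $\Ocal(\sqrt\Delta)$ in absolute value. So $d_i$, $\delta_i$, and $a_i$ change only $\Ocal(\log N)$ times. The time of the next change is found by binary search and kept in a priority queue.

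We store trees of partial sums for $d_i^2$, for $a_i$, for $\delta_j$ on $\Hcal$, and for $\delta_j^2$ on $\Lcal$. These support the tests, the sampling, and the state preparations in $\Ot(1)$ time each. The sampling table for a new column $\tilde M_j$ costs $\Ot(n)$. The total is $\Ot(n\Delta)$ operations.
\end{proof}

\begin{corollary}\label{cor:total}
Let a point of $\Ncal$ with parameter $\mu^0$ be given, and let $0<\zeta\le1/2$. A point of $\Ncal$ with $\mu\le\zeta\mu^0$ and $\iota(x)\le\zeta$ can be computed with $\Ot(n^{4/3}\log(1/\zeta))$ calls on $\Ocal(\log(1/\zeta))$ distinct matrices. Suppose that $A$ has polylogarithmically many nonzeros per row and column, and that $\kappa$ is a known bound for the condition numbers of these matrices. Then the total quantum and classical time can be made
\[
\Ot\big((n^{4/3}\kappa+n^{3/2}\sqrt\kappa\,)\log(1/\zeta)\big).
\]
Here $\Ot$ also hides powers of $\log\log(1/\zeta)$.
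\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} $\Ocal(\log(1/\zeta))$ times. In the last round, also require $\epsilon\le2\eta\zeta$ in the proof of Lemma~\ref{lem:RP}(ii). This adds $\Ot(n\log(1/\zeta))$ calls. For sparse $A$, a round takes time $\Ot(n^2\kappa/\Delta+n\Delta)$. Choose $\Delta=\min\{N^{2/3},\sqrt{N\kappa}\}$.
\end{proof}

\section{Conclusion}\label{sec:con}

The exponential advantage of QLSAs in the dimension does not extend to LO in the worst case. This remains true when every Newton system is sparse and well conditioned, the output is a quantum state, and any polynomial dependence on the inverse precision is allowed. Up to a factor $n^\delta$, a pure QIPM must pay as much as one full tomography of a Newton step. Table~\ref{tab} places this bound beside the upper bounds.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
Method & QLSA calls & Distinct matrices\\\hline
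QIPMs of \cite{Wu,AE} & $\Ot(n^{3/2})$ & $\Ot(\sqrt n)$\\
Classical method of \cite{JKZ} & explicit inverse instead & $\Ocal(1)$\\
Theorem~\ref{thm:upper} & $\Ot(n^{4/3})$ & $1$\\\hline
Any quantum algorithm (Theorem~\ref{thm:lower}) & \multicolumn{2}{c|}{at least $n^{1-\delta}$ queries for $\delta\log_2n$ bits}\\\hline
\end{tabular}
\caption{Cost of halving the duality gap when $m=\Theta(n)$, and the lower bound.}\label{tab}
\end{table}

For sparse problems, a short-step IPM with conjugate gradients needs $\Ot(n^{3/2}\kappa)$ time per bit. For the same value of $\kappa$, Corollary~\ref{cor:total} is faster by a factor $\min\{\sqrt\kappa,n^{1/6}\}$. This comparison has limits. Our method assumes QRAM and a starting point in $\Ncal$. Its iterates differ from those of a short-step method, and the condition numbers at the start of later rounds need not be bounded by $\kappa(A)$. For dense $A$, its classical work exceeds that of \cite{AE}.

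Two questions remain open. The first is whether a nearly linear lower bound holds when $K$ and $1/\zeta$ are both polylogarithmic; Theorem~\ref{thm:lower}(b) gives only $n^{\Omega(1/\log\log n)}$ there. The second is whether the exponent $4/3$ can be lowered when all calls of a round must use its initial matrix.

\begin{thebibliography}{99}\small
\bibitem{AGGW} J. van Apeldoorn, A. Gily\'en, S. Gribling, R. de Wolf. Quantum SDP-solvers: better upper and lower bounds. \emph{Quantum} 4:230, 2020.
\bibitem{AG} S. Apers, S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215.
\bibitem{QCP} B. Augustino et al. A quantum central path algorithm for linear optimization. arXiv:2311.03977.
\bibitem{BBCMW} R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM} 48, 2001.
\bibitem{BS} F. Brand\~ao, K. Svore. Quantum speed-ups for solving semidefinite programs. FOCS 2017.
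\bibitem{BFNR} H. Buhrman, L. Fortnow, I. Newman, H. R\"ohrig. Quantum property testing. \emph{SIAM J. Comput.} 37, 2008.
\bibitem{CJST19} Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. NeurIPS 2019.
\bibitem{CJST20} Y. Carmon, Y. Jin, A. Sidford, K. Tian. Coordinate methods for matrix games. FOCS 2020.
\bibitem{CGJ} S. Chakraborty, A. Gily\'en, S. Jeffery. The power of block-encoded matrix powers. arXiv:1804.01973.
\bibitem{Dal} A. Dalzell. A shortcut to an optimal quantum linear system solver. arXiv:2406.12086.
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
\bibitem{GN} H. Graven, G. Nannicini. Solution size growth as an obstacle to iterative refinement for linear optimization. arXiv:2611.11419.
\bibitem{GK} M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Oper. Res. Lett.} 18, 1995.
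\bibitem{Hark} A. Harkness, M. Mohammadisiahroudi, B. Augustino, G. Nannicini, T. Terlaky. An analysis of iterative refinement for quantum linear system solvers. arXiv:2609.10250.
\bibitem{HHL} A. Harrow, A. Hassidim, S. Lloyd. Quantum algorithm for linear systems of equations. \emph{Phys. Rev. Lett.} 103:150502, 2009.
\bibitem{JKZ} S. Jiang, R. Kyng, G. Z\"ocklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403.
\bibitem{KPrec} I. Kerenidis, A. Prakash. Quantum recommendation systems. ITCS 2017.
\bibitem{KP} I. Kerenidis, A. Prakash. A quantum interior point method for LPs and SDPs. arXiv:1808.09266.
\bibitem{LFKN} C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM} 39, 1992.
\bibitem{MFT} M. Mohammadisiahroudi, R. Fakhimi, T. Terlaky. Efficient use of quantum linear system algorithms in interior point methods for linear optimization. arXiv:2205.01220.
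\bibitem{AE} M. Mohammadisiahroudi, Z. Wu, P. Sampourmahani, J.-K. You, T. Terlaky. Optimal scaling quantum interior point method for linear optimization. arXiv:2512.04510.
\bibitem{Reb} P. Rebentrost, M. Schuld, L. Wossnig, F. Petruccione, S. Lloyd. Quantum gradient descent and Newton's method for constrained polynomial optimization. \emph{New J. Phys.} 21, 2019.
\bibitem{RTV} C. Roos, T. Terlaky, J.-P. Vial. \emph{Interior Point Methods for Linear Optimization}. Springer, 2005.
\bibitem{Shamir} A. Shamir. How to share a secret. \emph{Commun. ACM} 22, 1979.
\bibitem{Wright} S. Wright. \emph{Primal-Dual Interior-Point Methods}. SIAM, 1997.
\bibitem{Wu} Z. Wu, P. Sampourmahani, M. Mohammadisiahroudi, T. Terlaky. A quantum dual logarithmic barrier method for linear optimization. arXiv:2412.15977.
\end{thebibliography}

\end{document}
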